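# Encode Once: Which Learning Rules Can Be Run on Coded Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** CodeNet, due to Dutta, Bai, Low and Grover, protects neural network training from soft-errors by encoding the weights once and letting each node update its own share from the gradient. This requires the update to be an exact addition. We ask which finite-precision learning rules admit such a strategy when the code is arbitrary. We answer this for all rules in which every state of a weight can be reached from every other. The dividing line turns out to be nilpotency. When a zero gradient leaves a weight unchanged, the results are as follows. (i) If the updates are permutations generating a nilpotent group, then any fixed number $t$ of erroneous nodes can be tolerated with vanishing storage overhead. This covers nonlinear rules such as AdaGrad in binary wrap-around arithmetic. (ii) Otherwise, every strategy stores at least $2t+1$ bits per weight. (iii) For SGD in saturating arithmetic, $(2t+1)$-fold replication is exactly optimal. For single-precision floating-point SGD, it is optimal within a factor $32/25$. The lower bounds assume worst-case gradients and arbitrarily long training, and they allow nonlinear, time-varying and history-dependent codes.

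## I. Introduction

One of the earliest findings about reliable computation was that codes protect some operations much more cheaply than others. Elias [2] and Peterson and Rabin [3] observed that a linear code can be carried through bitwise addition, while in their models an operation such as AND leaves nothing better than repetition. Much of the later work on fault-tolerant computing has accordingly concentrated on linear algebra.

CodeNet [1] brings this approach to the training of neural networks. The weights change in every iteration, and re-encoding them would cost as much as the iteration itself. CodeNet therefore encodes them only once. Since a step of Stochastic Gradient Descent (SGD) adds a known matrix to the weights, a node holding a checksum can update it without seeing the weights that it protects. If the weights fill $P$ nodes, then $P+4t\sqrt P$ nodes correct $t$ errors.

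The updates performed by hardware are seldom exact additions. Weights are rounded or clipped, and optimizers combine several registers nonlinearly. A linear checksum does not survive such updates, but some other code might. This paper asks: *for which learning rules is it possible to encode once and still do better than replication?*

**Summary of Results:** We model a learning rule as a finite automaton, run once for each weight. Theorem 1 shows that, for connected rules, the storage per weight is either bounded independently of $t$ or linear in $t$. It also gives an algebraic test that decides between the two cases. Theorem 2 constructs codes for the first case, with rate close to one even when a small constant fraction of the nodes is erroneous. Theorem 3 determines the exact cost of saturating SGD and nearly determines that of floating-point SGD.

### A. Related Works

Checksums preserved by linear updates underlie algorithm-based fault tolerance [5], coded linear dynamic systems [6], CodeNet, and its refinement by Generalized PolyDot codes [7]. The negative results of [2]–[4] concern a single bitwise operation on encoded operands. In our setting, every node sees the input in the clear, and it may also retain information about earlier inputs.

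The closest model is that of fused state machines [8], in which backup automata read the same inputs as the primary ones. There, the state of a backup is a function of the current primary states. That work gives a Hamming-distance criterion and a search algorithm for small backups, with savings between 0% and 99% on benchmarks. It does not determine which machines permit savings.

The best general construction we know for nonlinear transitions is the Coded State Machine [10], based on Lagrange coded computing [9]. For a transition of polynomial degree $D$, it uses $D(P-1)+2t+1$ nodes, and it decodes and re-encodes in every round. For nilpotent rules with an idle input, we remove both the factor $D$ and the re-encoding. Recent work on protecting optimizer state also sends data to a backup at every step [11].

Replication-like lower bounds are known for asynchronous storage [12], where they arise from concurrent writes. Our system is synchronous.

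### B. Key Novelties

(i) **High-rate codes for nonlinear updates.** We maintain a hierarchy of codewords and update each by adding codewords from the level below. All unwanted terms land on a small set of positions reserved for them. This is in the spirit of garbage alignment [7] and cross-subspace alignment [13]. The connection between nilpotent groups and bounded degree, on which the hierarchy rests, is classical [14].

(ii) **An exact converse for history-dependent codes.** We construct input sequences that write the weights one at a time, such that each node can locally undo each write. This makes the contributions of different weights to a node's entropy add up. Passing to recurrent states to remove dependence on history is familiar from streaming lower bounds [15]. Stepwise entropy increments were used for automata in [16].

(iii) **A converse for reversible rules.** We show that a rule that never loses information still has cost linear in $t$ if its group is not nilpotent.

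## II. Background and Problem Formulation

Logarithms are to base 2. Maps act on the right, so $qss'$ is the result of applying $s$ and then $s'$ to $q$. The *rank* of a map is the size of its image. Every element $s$ of a finite semigroup has a unique idempotent power, denoted $s^\omega$.

### A. Background: Learning Rules

A *rule* consists of a finite state set $Q$ with $|Q|\ge2$, a finite input set $\Sigma$, and an update map $q\mapsto qu$ for each $u\in\Sigma$. A state comprises one weight and its optimizer registers. An input is the gradient information for that weight, such as the rounded value of $\eta\delta_ix_j$ in SGD. The network has $k$ weights, all following the same rule.

An input is *idle* if its update map is the identity, as a zero gradient is for SGD. A rule is *connected* if every state can be reached from every other.

Let $S_\ell$ be the set of maps of $Q$ produced by input sequences of length $\ell$. Since $S_\ell S_{\ell'}=S_{\ell+\ell'}$, there is an $L\ge1$ with $S_{2L}=S_L$. The set $S=S_L$ is the *stable semigroup* of the rule [17].

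**Definition 1.** A rule is *nilpotent* if $eSe$ is a nilpotent group for every idempotent $e\in S$.

Recall that a finite group is nilpotent exactly when it is a direct product of groups of prime-power order. If the rule has an idle input, then $S$ consists of all compositions of update maps. In that case, **the rule is nilpotent if and only if its update maps are permutations generating a nilpotent group.**

### B. Encode-Once Strategies

There are $n$ nodes, and the memory of node $i$ takes values in a finite set $Y_i$. Initially, the memories are set by an arbitrary function of the initial states, which may be any element of $Q^k$.

In each iteration, a vector in $\Sigma^k$ is announced. Every node computes its new memory from its old memory, this vector and the iteration number. The nodes exchange nothing during this update. No other restriction is placed on the code or on the computation.

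### C. Assumptions

Strategies are deterministic, and they must work for every input sequence of every length. Errors are worst-case, as in Error Model 1 of [1]. A strategy *corrects $t$ errors* if, at every iteration, the $k$ current states can be recovered from the iteration number and the $n$ memories, even when any $t$ memories are corrupted. Decoding is error-free. Throughout, $t\ge1$ and $d=2t+1$.

A *configuration* is the list of the $n$ memories together with the $k$ true states. Two lists of memories that differ in at most $2t$ positions can be corrupted into the same list. Error correction therefore implies:

> **(Dist)** If two configurations are reachable without errors at the same iteration and have different true states, then they differ in at least $d$ memories.

### D. Goal

The *cost* of a strategy is $\frac1k\sum_i\log|Y_i|$ bits per weight. Let $B(t)$ be the infimum of the cost over all $k$, all $n$ and all strategies correcting $t$ errors. Counting initial states and using replication give
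$$\log|Q|\le B(t)\le(2t+1)\log|Q|.$$
We wish to locate $B(t)$ between these extremes. For comparison with [1], we write $\hat P$ for the number of nodes needed when each holds $k\log|Q|/P$ bits.

## III. Main Results

### A. A Dichotomy for Learning Rules

**Theorem 1 (Dichotomy).**

1. *If a rule is nilpotent, then $\sup_tB(t)<\infty$. If it also has an idle input, then $B(t)=\log|Q|$ for every $t$.*
2. *If a rule is connected and not nilpotent, then $B(t)\ge2t+1$ for every $t$.*

The proof is in Appendix C. Three examples illustrate the test.

**AdaGrad with wrap-around registers.** Let $v,w$ be integers modulo $2^c$, and consider this fixed-point form of AdaGrad [18]:
$$(v,w)\mapsto\Big(v+g^2,\ w-\operatorname{round}\big(\eta g/\sqrt{1+v}\big)\Big).$$
The maps $(v,w)\mapsto(v+a,w+F(v))$ form a group whose order is a power of two. Hence $B(t)=2c$ for all $t$.

**A reversible rule.** On the integers modulo $m$, allow the inputs "do nothing," "add one" and "negate." They generate a dihedral group, which is nilpotent exactly when $m$ is a power of two. Thus $B(t)=8$ for $m=256$, whereas $B(t)\ge2t+1$ for $m=255$.

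**Truncated momentum.** Let $v\mapsto\lfloor v/2\rfloor+g$, with $v\in\{0,1,2,3\}$ and $g\in\{0,1,2\}$. This rule is connected. The input $1$ gives an idempotent $e$ of rank two, while repeated zeros give a constant map. So $eSe$ is not a group, and $B(t)\ge2t+1$.

### B. Error Tolerance with Vanishing Overhead

**Theorem 2.** *For every nilpotent rule there are constants $D,M,K$, with $M=|Q|$ if the rule has an idle input, such that the following holds. Let $n\ge d$, let $r=\lceil d\log(2en/d)\rceil$, and let $b\ge2$ be an integer with $rb^D<n$. Whenever $n!$ divides $k$, there is an encode-once strategy on $n$ nodes that corrects $t$ errors, in which each node stores at most*
$$\frac kn\Big(\log M+\frac Kb\Big)\quad\text{bits}.$$

Section IV describes the strategy, and Appendix A completes the proof. Other large values of $k$ are handled by adding dummy weights.

Suppose the rule has an idle input, $k$ is large, and $t/P$ is below a constant depending on the rule. Taking $b$ as large as possible gives
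$$\hat P\le P+O\Big(P^{1-1/D}\big(t\log(P/t)\big)^{1/D}\Big).$$
In particular, $\hat P=(1+o(1))P$ whenever $t=o(P)$. For the quadratic rule of Section IV-B, one can take $D=2$. The redundancy is then $O(\sqrt{Pt\log(P/t)})$ nodes, where the Lagrange-coded scheme [10] needs more than $P$.

### C. Optimality of Replication for Rounded SGD

In *saturating SGD with $h$ levels*, a weight lies in $\{1,\dots,h\}$ and the result of each addition is clipped to this range. The allowed increments include $0$ and $\pm1$.

**Theorem 3.**

1. *For saturating SGD with $h$ levels, $B(t)=(2t+1)\log h$. In particular, $\hat P\ge(2t+1)P$.*
2. *If each weight need only be recovered to within an integer tolerance $\Delta$, the cost is still at least $(2t+1)\log\lceil h/(2\Delta+1)\rceil$.*
3. *Both lower bounds hold with $h=2^{\nu+1}+1$ for SGD in IEEE binary floating point with a $\nu$-bit significand and round-to-nearest-even.*

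*These bounds hold even if each iteration has only one nonzero increment, so that every update has rank at most one.*

The proof is in Appendix B. In single precision $\nu=24$, so every strategy needs more than $25(2t+1)$ bits per weight. Replication uses $32(2t+1)$.

## IV. The Proposed Nested-Stripe Strategy

### A. Some Notations

A function with values in an abelian group has *degree at most $\ell$* if it is a sum of functions, each depending on at most $\ell$ of its variables. Consider one weight with initial state $q_0$, inputs $u_1,u_2,\dots$, and state $q_T$ after $T$ iterations.

**Definition 2.** A *tracker of degree $D$* consists of a finite abelian group $A$ and maps $\psi_0,\psi_1,\dots$ generating values
$$a_0=\psi_0(q_0),\qquad a_T=\psi_T(a_{T-1},u_T)$$
in $A$. For every $T$, the value $a_T$ must determine $q_T$ and must have degree at most $D$ in $(q_0,u_1,\dots,u_T)$. We write $A_T$ for the set of possible values of $a_T$, and put $M=\max_T|A_T|$.

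Every nilpotent rule has a tracker (Lemma 1 in Appendix A). Fix one, and let $V_\ell^T$ be the set of functions $f:A_T\to A$ for which $f(a_T)$ has degree at most $\ell$. Then $V_0^T$ consists of the constants, and $V_D^T$ contains the identity function.

Fix an input $u^*$. For $f\in V_\ell^{T+1}$ with $\ell\ge1$, put $f_u(a)=f(\psi_{T+1}(a,u))$. Then
$$f_u\in V_\ell^T,\qquad f_u-f_{u^*}\in V_{\ell-1}^T.\tag{1}$$
Indeed, fixing the last variable does not increase the degree. In the difference, the terms not involving that variable cancel, and every other term loses a variable.

We also fix an additive code $\mathcal C\subseteq A^n$ of distance at least $d$ with $r$ *check nodes*. This means that any values on the other $n-r$ nodes extend uniquely to a codeword. Lemma 2 provides such a code.

### B. Layout of Nodes

We begin with an example that uses a single parity check. Take states $(v,w)\in\mathbb F_2^2$, inputs $(g,z)\in\mathbb F_2^2$, and the update
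$$(v,w)\mapsto(v+g,\ w+zv).$$
The state itself is a tracker of degree two. The register $v$ is updated linearly, so parity equations among the $v$'s are easy to maintain.

Suppose that each node $j\in\{3,4,5\}$ holds a state $(v_j,w_j)$. Suppose also that $v_j+\alpha_j+\beta_j=0$, where node 1 holds $\alpha_j$ and node 2 holds $\beta_j$. Here $\alpha_j$ may be the $v$-register of another weight, and $\beta_j$ a parity bit. Give nodes 1 and 2 one more bit each, with
$$w_3+w_4+w_5+\alpha+\beta=0.$$
This equation is preserved if node 1 adds $\sum_jz_j\alpha_j$ to $\alpha$ and node 2 adds $\sum_jz_j\beta_j$ to $\beta$. The same two bits could serve any number of weights, provided those weights lie on distinct nodes and share the same two helpers. The general layout arranges such sharing at each of $D$ levels.

A *label* is an ordering $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ of the nodes in which $\sigma_1,\dots,\sigma_r$ are the check nodes in a fixed order. We assign one weight to each of the $(n-r)!$ labels. Node $\sigma_0$ is the *home* of that weight and stores its tracker value $a_T(\sigma)$.

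Put $r_\ell=rb^\ell$. For $1\le\ell\le D$, the *stripe* $\mathcal B_\ell(\sigma)$ is the set of labels obtained from $\sigma$ by cyclically rotating the entries in positions
$$0,\ r_{\ell-1}+1,\ r_{\ell-1}+2,\ \dots,\ r_\ell.$$
The stripes of each level partition the labels, and they have three properties.

- **(L1)** The $r_\ell-r_{\ell-1}+1$ members of a stripe have distinct homes.
- **(L2)** They share the nodes $\sigma_1,\dots,\sigma_{r_{\ell-1}}$, called the stripe's *helpers*. No helper is one of the stripe's homes.
- **(L3)** The homes and helpers together form the set $\{\sigma_0,\dots,\sigma_{r_\ell}\}$.

For each level-$\ell$ stripe $\mathcal B$, each of its helpers stores a table with one element of $A$ for every $f\in V_\ell^T$. Define the word $c_\ell^T(\mathcal B,f)\in A^n$ to have:

- the value $f(a_T(\sigma))$ at the home of each $\sigma\in\mathcal B$;
- the table entry for $f$ at each helper;
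- zero elsewhere.

At level zero, put $\mathcal B_0(\sigma)=\{\sigma\}$. For a constant $f$, let $c_0^T(\{\sigma\},f)$ be the codeword with value $f$ at $\sigma_0$ and zero at the other non-check nodes. It needs no storage.

Every node can compute its own coordinate of each of these words. The strategy maintains the **invariant** that all of them belong to $\mathcal C$.

### C. Strategy Description

*1) Pre-processing.* Store the initial tracker values at their homes. Set the tables of the non-check helpers to zero, and fill the tables of the check nodes by encoding. The invariant then holds at $T=0$.

*2) Update stage.* Let $u(\sigma)$ be the input for the weight labelled $\sigma$. Each home updates its tracker value. For every stripe $\mathcal B$ of level $\ell\ge1$ and every $f\in V_\ell^{T+1}$, each helper takes as its new table entry its own coordinate of
$$c_\ell^T(\mathcal B,f_{u^*})+\sum_{\sigma\in\mathcal B}c_{\ell-1}^T\big(\mathcal B_{\ell-1}(\sigma),\ f_{u(\sigma)}-f_{u^*}\big).\tag{2}$$
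All terms are defined, by (1), and no communication is needed.

**Claim 1.** *The update stage preserves the invariant.*

*Proof.* The word (2) is a sum of codewords. By (L3), or by definition when $\ell=1$, the summand for $\sigma$ is supported on $\sigma_0$ and the helpers of $\mathcal B$. By (L1) and (L2), it vanishes at all other homes of $\mathcal B$. The coordinate of (2) at $\sigma_0$ is therefore
$$f_{u^*}(a_T(\sigma))+(f_{u(\sigma)}-f_{u^*})(a_T(\sigma))=f(a_{T+1}(\sigma)).$$
Outside the homes and helpers of $\mathcal B$, all terms vanish. Hence (2) equals $c_\ell^{T+1}(\mathcal B,f)$. ∎

*3) Decoding and regeneration.* Updates are local, so an erroneous node affects only its own coordinates. With at most $t$ such nodes, all the codewords can be decoded. This restores the tables. Taking $\ell=D$ and $f$ to be the identity restores every tracker value, and hence every state.

*4) Feedforward and backpropagation stages.* The same codewords can also protect matrix-vector products. Suppose that the update maps are permutations generating a 2-group, as for wrap-around AdaGrad, and that products are computed modulo $2^c$. The indicator vector of the state is then a tracker over $\mathbb Z_{2^c}$ (see the remark in Appendix A). The numerical weight $W_{ij}$ is a linear function of this vector. So for each weight, the nodes hold a codeword over $\mathbb Z_{2^c}$ with $W_{ij}$ at its home.

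Fix a row $i$ and a home node. Multiply the codeword of each weight in that row with that home by $x_j$, and add the results. The sum is a codeword whose home coordinate is that node's contribution to $(Wx)_i$. The full strategy uses $n$ cyclic shifts of the layout, which we treat separately. Each node thus sends at most $n^2$ numbers per output coordinate. The product $\delta^{\mathsf T}W$ is handled in the same way.

## V. Discussion and Conclusions

Whether a rule can be encoded once depends strongly on its arithmetic. Wrap-around AdaGrad has vanishing overhead despite its square root and division, while plain SGD with clipping requires full replication.

The lower bounds have a specific scope. They do not cover strategies that re-encode periodically, that use decoded activations in their updates, or that are allowed to fail with small probability. They also use very long input sequences, so they do not conflict with the experiments in [1]. The length is immaterial when the memories are a fixed function of the current states, as in CodeNet. For such codes, correctness for one iteration from every starting point implies correctness forever.

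The construction saves memory and nodes, but it increases arithmetic. Its constants can be very large, and it needs many weights per node. We do not know whether its exponent $1-1/D$ is optimal. The classification also remains open for rules that are neither nilpotent nor connected, such as a running maximum.

## Appendix A: Analysis of the Nested-Stripe Strategy

We state two lemmas, deduce Theorem 2, and then prove the lemmas.

**Lemma 1.** *Every nilpotent rule has a tracker. If the rule has an idle input, it has one with $M=|Q|$.*

**Lemma 2.** *Let $A$ be a finite abelian group, let $d\le n$, and let $r=\lceil d\log(2en/d)\rceil<n$. There is an additive code in $A^n$ of distance at least $d$ with $r$ check nodes.*

**Proof of Theorem 2.** Use the tracker and the code given by the lemmas. Correctness was shown in Section IV, so it remains to count storage.

A table takes at most $|A|^M\log|A|$ bits. At level $\ell$, the number of tables per weight is
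$$\frac{r_{\ell-1}}{r_\ell-r_{\ell-1}+1}<\frac1{b-1}\le\frac2b.$$
The cost is therefore at most $\log M+K/b$, where $K=2D|A|^M\log|A|$.

To balance the load, take all $n$ cyclic shifts of the layout and the code, each with its own weights. This accommodates $n(n-r)!$ weights with equal storage at all nodes. That number divides $n!$, so repeating the arrangement accommodates $k$ weights. ∎

**Proof of Lemma 1.**

*Step 1: Nilpotent permutation groups.* Let $G$ be a nilpotent group acting on a finite set $X$. For each prime $p$ dividing $2|G|$, write $G=G_p\times G_{p'}$, where $G_p$ is the Sylow $p$-subgroup. Let $X_p$ be the set of orbits of $G_{p'}$. Define
$$\iota:X\to\bigoplus_p\mathbb F_p^{X_p}$$
by sending a point to the indicator vectors of its orbits. The group $G$ permutes each $X_p$, and $\iota(yg)=\iota(y)g$.

The map $\iota$ is injective. Indeed, if $\iota(y)=\iota(y')$, then $y'=yg$ for some $g$, and $g\in\operatorname{Stab}(y)G_{p'}$ for every $p$. So the $p$-component of $g$ equals the $p$-component of an element of $\operatorname{Stab}(y)$. It is a power of that element and therefore fixes $y$. This holds for all $p$, so $yg=y$.

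A $p$-group acting linearly over $\mathbb F_p$ is unitriangular in a suitable basis. Hence any product of $|X|$ operators of the form $g-1$ vanishes on the direct sum. Writing $g_j=1+(g_j-1)$ and expanding gives
$$\iota(yg_1\cdots g_m)=\sum_{\substack{j_1<\dots<j_s\\0\le s<|X|}}\iota(y)(g_{j_1}-1)\cdots(g_{j_s}-1).\tag{3}$$

*Step 2: Rules with an idle input.* Take $G=S$, $X=Q$ and $a_T=\iota(q_T)$. By (3), this is a tracker of degree at most $|Q|$, with $M=|Q|$.

*Step 3: General nilpotent rules.* We first show that all elements of $S$ have the same rank. Let $s_0\in S$ have least rank. For an idempotent $e$, the element $es_0e$ lies in the group $eSe$, so it has the rank of $e$. Thus all idempotents have least rank.

Since $S=S^2$, any $s\in S$ is a product of $|S|+1$ elements of $S$. Two prefix products coincide, so some prefix $x$ satisfies $x=xz=xz^\omega$ with $z\in S$. Therefore $s$ also has least rank.

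Fix an idempotent $e$, and apply Step 1 to $G=eSe$ acting on $X=Qe$. For $s\in S$, put $\theta(s)=(ese)^{-1}s$, with the inverse taken in $G$. Equality of ranks gives $Qs=Qes$. Since $es\cdot e\theta(s)=es$, we obtain
$$qe\,\theta(s)=q\qquad\text{for all }q\in Qs.$$

Let $s_m\in S$ be the map of the $m$-th block of $L$ inputs, and put $y_m=q_{mL}e$. For $m\ge1$,
$$q_{mL}=y_m\theta(s_m),\qquad y_{m+1}=y_m\gamma_m,\qquad\text{where }\gamma_m=\theta(s_m)s_{m+1}e\in G.\tag{4}$$

For $mL\le T<(m+1)L$ with $m\ge1$, let $a_T$ consist of $\iota(y_m)$ and the inputs $u_{(m-1)L+1},\dots,u_T$. For $T<L$, let it consist of $q_0$ and the inputs so far. Each input, and $q_0$, is written as an indicator vector over $\mathbb F_2$ in its own slot. Unused slots are zero.

By (4), $a_T$ determines $q_T$ and can be updated from the next input. Each of $y_1,\gamma_1,\gamma_2,\dots$ depends on at most $2L$ variables. By (3), $a_T$ has degree at most $2L|Q|$. ∎

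**Remark.** Let a 2-group permute $Q$. On $\mathbb Z_{2^c}^Q$, a product of $|Q|$ operators $g-1$ vanishes modulo 2, so a product of $c|Q|$ of them vanishes. The expansion used for (3) then shows that the indicator vector of the state is a tracker of degree at most $c|Q|$.

**Proof of Lemma 2.** This is the Gilbert–Varshamov argument. For a prime $p$, start with the $r\times r$ identity matrix over $\mathbb F_p$. Append columns until there are $n$, each time avoiding all combinations of at most $d-2$ earlier columns. The number of vectors to avoid is less than
$$p^d(en/d)^d\le p^d2^{r-d}\le p^r,$$
so this is possible. Any $d-1$ columns of the result are independent.

Lift the entries to integers. Any $d-1$ columns then have a maximal minor that is a unit modulo every power of $p$. Write $A$ as a direct sum of groups $\mathbb Z_{p^c}$, and use the matrix for $p$ as the parity-check matrix on each such summand. The identity columns give the check nodes. ∎

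## Appendix B: Lower Bound for Rules That Forget

A *local map* consists of one map on each $Y_i$ and one map on each of the $k$ copies of $Q$. It acts on configurations coordinatewise. We write $\pi(s)$ for the list of the $k$ maps on $Q$.

The first lemma removes the dependence on the iteration number.

**Lemma 3.** *For every strategy there are a set $\mathcal R$ of configurations, all reachable at the same iteration, and a semigroup $\mathcal S$ of local maps, such that:*

- *(a) $\mathcal R\mathcal S\subseteq\mathcal R$;*
- *(b) $\pi(\mathcal S)=S^k$;*
- *(c) if $q$ is fixed by an element of $S$, then $\mathcal R$ contains a configuration in which all $k$ states equal $q$.*

*If the rule has an idle input, this remains true when each iteration may have only one non-idle input.*

Call distinct states $q_1,\dots,q_h$ a *ladder* if $S$ contains maps $\kappa_1,\dots,\kappa_h,\tau$ such that, for all $x$ and $a$,
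$$q_x\kappa_a=q_{\min(x,a)},\qquad q_x\tau=q_h.$$
Every nonempty subset of a ladder is a ladder.

**Lemma 4.** *Let $\Omega$ be a ladder of size $h$. If a strategy satisfies (Dist) for configurations whose true states lie in $\Omega^k$, then its cost is at least $d\log h$. This also holds under the input restriction in Lemma 3.*

**Proof of Theorem 3.** In saturating SGD, $h-a$ increments followed by $h-a$ decrements send $x$ to $\min(x,a)$. Also, $h$ increments send every state to $h$. Since $0$ is idle, these maps lie in $S$, and the whole state set is a ladder. Lemma 4 and replication give part 1.

For part 2, take the sub-ladder $\{1,\ 1+(2\Delta+1),\ 1+2(2\Delta+1),\dots\}$, which has $\lceil h/(2\Delta+1)\rceil$ elements. No estimate is within $\Delta$ of two of them. So (Dist) holds on this ladder, and Lemma 4 applies.

For part 3, all integers in $[-2^\nu,2^\nu]$ are representable, and $\pm(2^\nu+1)$ round to $\pm2^\nu$. On these states, with increments $0$ and $\pm1$, floating-point SGD is exactly saturating SGD with $2^{\nu+1}+1$ levels. A strategy for the former restricts to one for the latter. ∎

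**Proof of Lemma 3.** Let $\mathcal R_T$ be the set of configurations reachable at iteration $T$. Let $\mathcal S_{T,T'}$ be the set of local maps induced by input sequences running from $T$ to $T'$.

If $T'-T$ is a positive multiple of $kL$, then $\pi(\mathcal S_{T,T'})=S^k$. Under the input restriction, this follows by updating the weights one after another.

Color each pair $T<T'$ of positive multiples of $kL$ by $(\mathcal R_T,\mathcal S_{T,T'})$. There are finitely many colors. By Ramsey's theorem, there are $T_1<T_2<T_3$ whose three pairs have the same color $(\mathcal R,\mathcal S)$. Then
$$\mathcal S\mathcal S=\mathcal S_{T_1,T_2}\mathcal S_{T_2,T_3}=\mathcal S_{T_1,T_3}=\mathcal S,\qquad\mathcal R\mathcal S=\mathcal R_{T_2}=\mathcal R.$$
This proves (a) and (b). For (c), start with all states equal to $q$ and use $\pi(\mathcal S_{0,T_1})=S^k$. ∎

We will use a standard fact. A nonempty semigroup $\mathcal T$ of maps of a finite set contains an idempotent $\epsilon$ of least rank, which we call *minimal*. Each element of $\epsilon\mathcal T\epsilon$ permutes the image of $\epsilon$, so $\epsilon\mathcal T\epsilon$ is a group with identity $\epsilon$.

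**Proof of Lemma 4.** Take $\mathcal R$ and $\mathcal S$ from Lemma 3. For $0\le j\le k$, let $\mathcal T_j$ consist of those $s\in\mathcal S$ such that every coordinate of $\pi(s)$ maps $\Omega$ into itself and the first $j$ coordinates fix $\Omega$ pointwise. These are nonempty semigroups, and $\mathcal T_j\subseteq\mathcal T_{j-1}$. Choose a minimal idempotent $\epsilon_j\in\mathcal T_j$.

*Step 1: Writes that can be undone.* Fix $j\ge1$. By Lemma 3(b), there are $\tilde\kappa_a,\tilde\tau\in\mathcal T_{j-1}$ acting on weight $j$ as $\kappa_a,\tau$. Define
$$\lambda_h=\epsilon_j,\qquad\lambda_a=(\lambda_{a+1}\tilde\kappa_a\lambda_{a+1})^\omega\quad(a=h-1,\dots,1).$$
These elements lie in $\mathcal T_{j-1}$ and satisfy $\lambda_a\lambda_{a'}=\lambda_{\min(a,a')}$. On weight $j$, the map $\lambda_a$ agrees with $\kappa_a$ on $\Omega$.

The element $g=\epsilon_{j-1}\tilde\tau\lambda_1\epsilon_{j-1}$ has an inverse in the group $\epsilon_{j-1}\mathcal T_{j-1}\epsilon_{j-1}$. Put
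$$\alpha_{j,a}=g^{-1}\tilde\tau\lambda_a,\qquad\beta_j=\lambda_1\epsilon_{j-1}.$$
Starting from true states in $\Omega^k$, the map $\alpha_{j,a}$ sets weight $j$ to $q_a$. Moreover,
$$\alpha_{j,a}\epsilon_j=\alpha_{j,a},\qquad\alpha_{j,a}\beta_j=g^{-1}g=\epsilon_{j-1},\qquad\alpha_{j,a}\lambda_{a'}=\alpha_{j,\min(a,a')}.\tag{5}$$

*Step 2: A random configuration.* By Lemma 3(c), there is a $c\in\mathcal R$ with true states in $\Omega^k$. Let $X_1,\dots,X_k$ be independent and uniform on $\{1,\dots,h\}$, and put
$$C_0=c\epsilon_0,\qquad C_j=C_{j-1}\alpha_{j,X_j}.$$
All these configurations lie in $\mathcal R$ and have true states in $\Omega^k$. By (5), $C_j\epsilon_j=C_j$ and $C_j\beta_j=C_{j-1}$.

Let $Z_{j,i}$ be the memory of node $i$ in $C_j$. Since $\beta_j$ is a fixed local map, $Z_{j-1,i}$ is a function of $Z_{j,i}$. The Shannon entropies therefore satisfy
$$H(Z_{j,i})-H(Z_{j-1,i})=H(Z_{j,i}\mid Z_{j-1,i})\ge H(Z_{j,i}\mid C_{j-1}).\tag{6}$$

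*Step 3: Each weight contributes $d\log h$.* Condition on $C_{j-1}=c'$. The variable $X_j$ remains uniform. Let $y_{i,a}$ be the memory of node $i$ in $c'\alpha_{j,a}$.

Suppose that $a\le a'\le a''$ and $y_{i,a}=y_{i,a''}$. Applying $\lambda_{a'}$ and using (5) gives $y_{i,a}=y_{i,a'}$. So the level sets of $a\mapsto y_{i,a}$ are intervals.

Put $I_i=\{a<h:y_{i,a}\ne y_{i,a+1}\}$ and $\xi_a=\mathbf 1[X_j>a]$. By the interval property, $Z_{j,i}$ and $(\xi_a)_{a\in I_i}$ determine each other. By (Dist), each $a<h$ belongs to at least $d$ of the sets $I_i$.

Shearer's inequality [19] states that if every index lies in at least $d$ of the sets $I_i$, then $\sum_iH((\xi_a)_{a\in I_i})\ge d\,H((\xi_a)_a)$. The full vector $(\xi_a)_a$ determines $X_j$. Averaging over $c'$ gives
$$\sum_iH(Z_{j,i}\mid C_{j-1})\ge d\log h.$$
Summing (6) over $i$ and $j$ now yields
$$\sum_i\log|Y_i|\ge\sum_iH(Z_{k,i})\ge kd\log h.\qquad∎$$

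## Appendix C: Proof of the Dichotomy

One more lemma is needed, for reversible behavior.

**Lemma 5.** *If $eSe$ is a non-nilpotent group for some idempotent $e\in S$, then every strategy satisfying (Dist) has cost at least $d$.*

**Proof of Theorem 1.** For fixed $t$ and $b$, the condition $rb^D<n$ holds for large $n$. Letting $b\to\infty$ in Theorem 2 gives $B(t)\le\log M$, which proves part 1.

For part 2, choose an idempotent $e$ for which $eSe$ is not a nilpotent group. If it is a group, apply Lemma 5.

Otherwise, some element of $eSe$ fails to permute $Qe$. Its idempotent power $f$ satisfies $Qf\subsetneq Qe$. Choose $q_2\in Qe\setminus Qf$ and put $q_1=q_2f$. Then $e$ fixes both states, and $f$ sends both to $q_1$.

By connectedness, some input sequence $v$ sends $q_1$ to $q_2$. The map $(fv)^L$ comes from a sequence whose length is a multiple of $L$, so it lies in $S$. It sends both states to $q_2$. Thus $\{q_1,q_2\}$ is a ladder, and Lemma 4 gives $B(t)\ge d$. ∎

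**Proof of Lemma 5.** Besides Sylow's theorems, we use the following consequence of counting orbits.

> **(Fix)** If $p\ne\ell$ are primes, a $p$-group acting on a set whose size is a power of $\ell$ has a fixed point.

We also use Frobenius's normal complement theorem [20, Ch. 5]. It states that a finite group $G$ has a normal $\ell$-complement if $N_G(U)/C_G(U)$ is an $\ell$-group for every $\ell$-subgroup $U$.

A finite group with a normal complement for every prime is nilpotent. Hence in $G=eSe$ there are primes $p\ne\ell$, an $\ell$-subgroup $U$, an element $x$ of $p$-power order normalizing $U$, and an element $v\in U$, such that
$$[v,x]=v^{-1}x^{-1}vx\ne1.$$
Put $X=\langle x\rangle$. Since $G$ acts faithfully on $Qe$, some state $q\in Qe$ is moved by $[v,x]$.

*Step 1: Lifting to the nodes.* Take $\mathcal R$ and $\mathcal S$ from Lemma 3. Let $\epsilon$ be a minimal idempotent of $\mathcal T=\pi^{-1}(G^k)$. Then $\pi(\epsilon)$ is the identity of $G^k$, so the group $\mathcal G=\epsilon\mathcal T\epsilon$ maps onto $G^k$. It acts by permutations on each $Y_i\epsilon$. From now on, preimages are taken in $\mathcal G$.

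Let $\mathcal U_0$ be a Sylow $\ell$-subgroup of $\pi^{-1}(U^k)$. It maps onto $U^k$.

Every element of $X^k$ has a preimage that normalizes $\mathcal U_0$. To see this, note that any preimage normalizes $\pi^{-1}(U^k)$. By conjugacy of Sylow subgroups, it normalizes $\mathcal U_0$ after multiplication by an element of $\pi^{-1}(U^k)$. A further multiplication by an element of $\mathcal U_0$ restores its image.

Consequently, a Sylow $p$-subgroup $\mathcal X$ of $N_{\mathcal G}(\mathcal U_0)\cap\pi^{-1}(X^k)$ maps onto $X^k$.

Let $\mathcal U$ be the centralizer of $\mathcal X\cap\ker\pi$ in $\mathcal U_0$. Applying (Fix) to the fibers of $\mathcal U_0\to U^k$ shows that $\pi(\mathcal U)=U^k$. The group $\mathcal X$ normalizes $\mathcal U$, and its conjugation action on $\mathcal U$ factors through the abelian group $X^k$.

*Step 2: A test element for each weight.* Let $\mathcal X_j=\{a\in\mathcal X:\pi(a)_j=1\}$. Consider the fiber in $\mathcal U$ over the element with $v$ in coordinate $j$ and $1$ elsewhere. This fiber is invariant under conjugation by $\mathcal X_j$. By (Fix), it contains an element $v_j$ commuting with $\mathcal X_j$. Define
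$$z_j=[v_j,a]\qquad\text{for any }a\in\mathcal X\text{ with }\pi(a)_j=x.\tag{7}$$
Two choices of $a$ differ by a left factor in $\mathcal X_j$, so $z_j$ does not depend on the choice.

By Lemma 3(a) and (c), there is a $c\in\mathcal R$ with $c\epsilon=c$ and all true states equal to $q$. Let $y_i$ be its memory at node $i$. The map $z_j$ changes the state of weight $j$, so by (Dist) it moves at least $d$ of the $y_i$. Put $J_i=\{j:y_iz_j\ne y_i\}$. Then
$$\sum_i|J_i|\ge dk.\tag{8}$$

*Step 3: A large subgroup acts trivially on an orbit.* Fix $i$, and let $O=y_i\mathcal U$. We construct a subgroup $\mathcal K\le\mathcal X$ of index at most $|Y_i|$ that fixes $O$ pointwise.

The group $\mathcal X$ permutes the $\mathcal U$-orbits. If $\mathcal X_O$ is the setwise stabilizer of $O$, then
$$[\mathcal X:\mathcal X_O]\,|O|\le|Y_i|.$$
By (Fix), $\mathcal X_O$ fixes a point $o\in O$. It therefore normalizes the stabilizer $H_0$ of $o$ in $\mathcal U$. Take a maximal chain
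$$H_0<H_1<\dots<H_m=\mathcal U$$
of subgroups normalized by $\mathcal X_O$.

In an $\ell$-group, every proper subgroup is properly contained in its normalizer. By maximality, $H_{s-1}$ is therefore normal in $H_s$, and $F_s=H_s/H_{s-1}$ has no proper nontrivial $\mathcal X_O$-invariant subgroup.

The group induced by $\mathcal X_O$ on $F_s$ is abelian. So the fixed points of any one of its elements form an invariant subgroup, which is either trivial or all of $F_s$. The induced group thus acts freely on $F_s\setminus\{1\}$, and its order is less than $|F_s|$.

Let $\mathcal K$ be the subgroup of $\mathcal X_O$ acting trivially on every $F_s$. Then
$$[\mathcal X_O:\mathcal K]\le\prod_s|F_s|=|O|,\qquad\text{so}\qquad[\mathcal X:\mathcal K]\le|Y_i|.$$
By (Fix), every coset of $H_{s-1}$ in $H_s$ contains an element commuting with $\mathcal K$. Hence $\mathcal U=H_0\,C_{\mathcal U}(\mathcal K)$. Every point of $O$ is therefore of the form $og$ with $g$ commuting with $\mathcal K$, and so it is fixed by $\mathcal K$.

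*Step 4: Counting.* Suppose that some $a\in\mathcal K$ has $\pi(a)_j=x$. We may use this $a$ in (7). Since $a$ fixes $O$ pointwise and $v_j$ preserves $O$, the commutator $z_j$ fixes $y_i$.

Thus, for every $j\in J_i$, the $j$-th projection of $\pi(\mathcal K)$ is a proper subgroup of $X$. It follows that
$$2^{|J_i|}\le[X^k:\pi(\mathcal K)]\le[\mathcal X:\mathcal K]\le|Y_i|.$$
Together with (8), this gives $\sum_i\log|Y_i|\ge dk$. ∎
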